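# The shortest memory for El Farol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize the El Farol bar problem with true binary information over the ensemble from which the $N$ agents draw their strategies. The ensemble may depend on $N$ and on the comfort level. Fluctuations can then be made of order one, with any fixed probability below one, and we find the shortest memory that allows this, up to an additive constant. It is $\frac12\log_2N+\log_2\log_2N$ weeks for zero-intelligence agents. It is $\frac12\log_2\log_2N$ weeks for inductive agents with a fixed number $S\ge2$ of strategies and equal initial scores. The lower bounds hold for every ensemble and initial history. The inductive construction uses the linear payoff and a prescribed initial history.

## Introduction

In Arthur's bar problem [1], $N$ agents decide each week whether to visit a bar with $L$ seats. Each holds $S$ strategies based on the last $m$ weeks and follows the one with the best record.

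Challet, Marsili and Ottino [2] singled out the ensemble from which strategies are drawn as the decisive ingredient. A suitable ensemble brings the mean attendance to $L$ even for zero-intelligence agents, who learn nothing. They concluded that the real test of cooperation is the size $\sigma^2$ of the fluctuations around $L$. For independent strategy entries they found $\sigma^2$ proportional to $N$, with the best coordination at a memory of order $\log N$.

Other particular ensembles, with biased or correlated strategies, have been studied [3–5]. Fluctuations are also known to fall when one changes the learning rule [6,7] or gives strategies unequal initial scores [8,9]. The case $S=1$ is usually set aside as trivial [8]. Here we keep the rules of Ref. [2], start from equal scores, and ask how much the ensemble alone can achieve. We know of no earlier bound that covers all ensembles.

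The main results are two. First, bounded fluctuations require no intelligence. For $S=1$ the best ensemble gives $\sigma^2$ of order $1+Nm^2/4^m$, so about half of $\log_2N$ weeks of memory suffice. Second, induction shortens the necessary memory exponentially. For $S\ge2$, linear payoff and a prescribed initial history, the best ensemble reduces $\sigma^2/N$ doubly exponentially in $m$, until $\sigma^2$ is of order one.

The ensembles are designed to attain these limits and are not meant to describe real customers. We view histories as a walk on the De Bruijn graph, following Refs. [10,11]. We also borrow successive approximation from analog-to-digital conversion, synchronizing markers [12], cycle joining [13] and the counting of threshold functions [14].

## A formalism for arbitrary ensembles

### Strategies and scores

Fix $\ell\in(0,1)$ and $S\ge1$, and put $L=\lfloor\ell N\rfloor+\frac12$. A week is *quiet* (outcome 1) if its attendance $A(t)$ is below $L$, and *crowded* (outcome 0) otherwise. The history $\mu(t)$ is the word formed by the last $m\ge1$ outcomes, oldest first. There are $P=2^m$ words.

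A strategy $a\in\{0,1\}^P$ prescribes going to the bar after $\mu$ if $a^\mu=1$. An *ensemble* is any probability distribution on strategies. Each agent draws $S$ strategies from it, and all draws are independent. Scores start at zero and follow the linear rule of Ref. [2],

$$U_{i,s}(t+1)=U_{i,s}(t)-(2a_{i,s}^{\mu(t)}-1)[A(t)-L].\tag{1}$$

Each agent plays her highest-scoring strategy, taking the lowest index in a tie. Equivalently, she minimizes the *cost*

$$\sum_\mu a^\mu w^\mu(t),\qquad w^\mu(t)=\sum_{t'<t:\ \mu(t')=\mu}[A(t')-L].\tag{2}$$

The fluctuations are $\sigma^2=\limsup_{T\to\infty}T^{-1}\sum_{t<T}[A(t)-L]^2$, which is always at least $1/4$.

### The best possible fluctuations

Fix a failure probability $\delta\in(0,1)$. Constants $c,C>0$ may depend on $\ell$ and $S$, and $c_\delta,C_\delta>0$ also on $\delta$. Throughout, $N$ is sufficiently large in terms of $\ell,S,\delta$. The ensemble may depend on all the parameters.

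**Theorem 1.** *Let $S=1$ and $v=1+Nm^24^{-m}$.*

*(a) For every ensemble, with probability at least $1-\delta$, we have $\sigma^2\ge c_\delta v$ from every initial history.*

*(b) For some ensemble, with probability at least $1-\delta$, we have $[A(t)-L]^2\le C_\delta v$ for all $t\ge6m$, from every initial history. This ensemble has $|\mathrm{Prob}\{a^\mu=1\}-\ell|\le C_\delta/\sqrt N$ for all $\mu$.*

**Theorem 2.** *Let $S\ge2$.*

*(a) For every ensemble, with probability at least $1-\delta$,*

$$[A(t)-L]^2\ge c_\delta N\,4^{-m}\,9^{-4^m}$$

*at all times and from every initial history. This remains true if $A(t)-L$ in Eq. (1) is replaced by any function of $A(t)$.*

*(b) If $m\ge m_0(\ell,S,\delta)$, there are an ensemble and an initial history such that, under Eq. (1), with probability at least $1-\delta$,*

$$[A(t)-L]^2\le C_\delta\left(1+N\,4^{-4^{m-7}}\right)\qquad\text{for all }t\ge e^{C\sqrt{\log N}}.$$

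*On the histories that then recur, $\mathrm{Prob}\{a^\mu=1\}=\ell+o(1)$.*

Say that a memory $m=m(N)$ *suffices* if, for every $\delta$ and all large $N$, some ensemble and initial history give $\sigma^2\le C_\delta$ with probability at least $1-\delta$. The theorems imply the following.

- For $S=1$, a memory suffices if and only if $m\ge\frac12\log_2N+\log_2\log_2N-O(1)$.
- For $S\ge2$, a memory $m\ge\frac12\log_2\log_2N+7$ suffices. If $m\le\frac12\log_2\log_2N-1$, every ensemble has $\sigma^2\ge N^{1/5}$ with probability tending to one, because $\frac14\log_29<\frac45$.

Both lower bounds rest on one estimate. If $X$ is binomial with $N$ trials and any success probability, then

$$\mathrm{Prob}\{|X-L|\le x\}\le Cx/\sqrt N\qquad(x\ge0).\tag{3}$$

To see this, we may assume $x\le\sqrt N$. At most $4x$ integers $k$ lie within $x$ of $L$. By Stirling's formula, each has probability at most $\binom Nk(k/N)^k(1-k/N)^{N-k}\le C/\sqrt N$.

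## Zero-intelligence agents

### Counting histories

We first prove Theorem 1(a). For $S=1$ the attendance $A^\mu$ after $\mu$ is fixed by the draw and is binomial. The history ends on a cycle of distinct words.

Call $\mu$ *good* if $|A^\mu-L|\le2x$. If $\sigma^2\le x^2$, at least three quarters of the words on the cycle are good. Fewer than $2^{m/2+1}$ words can lie on cycles of length at most $m/2$, since they have a period of that length. A longer cycle needs at least $3m/8$ good words. By Eq. (3) and Markov's inequality, the probability that some cycle has $\sigma^2\le x^2$ is at most

$$\left(2^{m/2+1}+\frac{8P}{3m}\right)\frac{2Cx}{\sqrt N}\le\frac{C'Px}{m\sqrt N}.$$

Take $x=\delta m\sqrt N/(C'P)$ and recall that $\sigma^2\ge1/4$. ∎

The same count shows that true information is essential. If histories are drawn uniformly at random, $\sigma^2\le x^2$ requires $3P/4$ good words. Every ensemble then has $\sigma^2\ge c_\delta N$ with probability at least $1-\delta$.

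### A history that searches for the comfort level

The draw shifts the attendance by an unknown amount of order $\sqrt N$. We make the history measure this shift by binary search and then keep rewriting the answer.

**Lemma.** *For $m\ge16$ there are an integer $K\ge P/(128m)$ and a function $h:\{0,1\}^m\to\{0,\dots,K\}$ with the following property. Let $0\le k<K$ be an integer, and let the outcome after $\mu$ be 1 exactly when $h(\mu)\le k$. Then $h(\mu(t))\in\{k,k+1\}$ for all $t\ge6m$, from every initial history.*

*Proof.* Put $r=\lceil\log_2m\rceil+1$ and $n=m-r-4$. List the words of length $n$ that avoid $0^r$ in lexicographic order, as $y^{(0)},\dots,y^{(K-1)}$. Then

$$K\ge2^n(1-n2^{-r})\ge2^{n-1}\ge P/(128m).$$

View the history as a circular tape with a head on the oldest bit. Each outcome overwrites that bit, and the head advances. We can force a 1 by setting $h=0$, and a 0 by setting $h=K$.

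A *marker* is a cyclic occurrence of $0^r$, with overlapping occurrences counted separately. A tape with exactly one marker has a unique reading

$$0^r\,1\,y\,g\,f\,1,$$

where $y$ is a listed word and $g,f$ are bits. Define $h$ by four rules.

1. With no marker, force 1. On the histories $1^{m-j}0^j$ with $0\le j<r$, force 0 instead.
2. With several markers, force 0. On the histories $0^j1^{m-j}$ with $r<j\le m$, force 1 instead.
3. With one marker and $f=1$, proceed as follows. If the head is on $y_i$, let $h$ be the number of listed words smaller than $y_1\cdots y_{i-1}10\cdots0$. If it is on $f$, force 0. Elsewhere force 1.
4. With one marker, $f=0$ and $y=y^{(j)}$, let $h=j$ if the head reads 1, and $h=j+1$ if it reads 0.

Under rule 4 with $j=k$, every bit is copied and $h\in\{k,k+1\}$ forever. Call such a history *locked*.

Starting from $1^m$, rule 1 writes a marker. Rule 3 then writes $y^{(k)}$: given the correct first $i-1$ bits, $h\le k$ holds exactly when $y_i^{(k)}=1$. The unwritten cells hold ones, so no second marker appears. Finally $g=1$ and $f=0$ are written. The history is locked within $m$ steps, and this path contains all the exceptions to rule 1.

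Any other history without a marker reaches $1^m$ within $m$ steps, so it locks within $2m$. A history with several markers reaches $0^r1^{m-r}$ under rule 2, and rule 3 then erases the last marker. It therefore locks within $4m$ steps.

It remains to treat one marker. A single step cannot both create and destroy markers, so the marker stays in place while it is unique. Wait until it ceases to be unique or the head reaches the final 1 of the reading. In the latter case there are three possibilities.

- If $f=1$, or if $f=0$ and $j<k$, two ones are written and the marker disappears.
- If $f=0$ and $j>k$, a zero is written and a second marker appears.
- Otherwise the history is locked.

Thus $5m+1$ steps always suffice. ∎

We now prove Theorem 1(b). Give each agent a uniform number $u\in[0,1]$ and the strategy

$$a^\mu=\mathbf 1\{u\le p_{h(\mu)}\},\qquad p_h=\ell-W+h\Delta,$$

where $W=C_\delta/\sqrt N$ and $\Delta=2W/K$. The bias is at most $W$.

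Let $u_*$ be the $\lceil L\rceil$-th smallest of the agents' numbers. A week is quiet exactly when $p_{h(\mu)}<u_*$. By Chebyshev's inequality, with probability at least $1-\delta/2$ there is a $k$ with $p_k<u_*\le p_{k+1}$, and the Lemma applies. From time $6m$ on, $|A-L|$ is at most the number of agents with $|u-u_*|\le\Delta$.

Spacings of uniform order statistics are exchangeable. Hence the probability of finding at least $j$ numbers in $(u_*,u_*+\Delta]$ is at most that of finding at least $j$ in $[0,\Delta]$, which is at most $N\Delta/j$. The same holds to the left of $u_*$. Outside a further event of probability $\delta/2$,

$$|A-L|\le C_\delta(1+N\Delta)\le C'_\delta(1+m\sqrt N/P).$$

For $m<16$, the constant strategies $a^\mu=\mathbf 1\{u\le\ell\}$ suffice. ∎

## Inductive agents

### Counting rankings

By Eq. (2), all choices are determined by the signs of $\xi\cdot w$ for $\xi\in\{0,\pm1\}^P$. This involves $H=(3^P-1)/2$ hyperplanes.

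Let $f(H,P)$ be the largest number of sign patterns, zeros included, of $H$ hyperplanes in $\mathbb R^P$. Adding one hyperplane gives $f(H,P)\le f(H-1,P)+2f(H-1,P-1)$. By induction, $f(H,P)\le(2H+1)^P=3^{P^2}$.

For a fixed pattern and history, each agent's action is the same function of her own draw. The attendance is therefore binomial. By Eq. (3), the probability that any pattern and history give $|A-L|\le x$ is at most $CP3^{P^2}x/\sqrt N$. The evolution of $w$ was not used, so this proves Theorem 2(a). ∎

The rest of this section proves Theorem 2(b). The scores must store a correction to the attendance with of order $P^2$ bits. We write it as a number with of order $P$ digits, each having of order $P$ bits and held in one coordinate of $w$. The history finds the digits in turn and then enters a cycle of length two.

Strategies may ignore their oldest bits. We may thus replace $m$ by the largest even integer not exceeding $\min(m,\frac12\log_2\log_2N+8)$. Put

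$$J=P/64,\qquad\beta=2^J,\qquad B=\beta^5,\qquad\Lambda=N^{0.6}.$$

Either $m$ has dropped by at most one, or $J^2>\log_2N$. In both cases it is enough to obtain

$$|A(t)-L|\le C_\delta\left(1+\sqrt N\,2^{-J^2}\right).\tag{4}$$

Since $J\le4\sqrt{\log_2N}$, both $P$ and $B$ are $N^{o(1)}$. We write $\tilde O(x)$ for a quantity bounded by $xN^{o(1)}$, uniformly in $m$.

### The route

Divide the words according to their weight, the number of ones.

- $V_0$ contains the words of weight above $m/2$.
- $V_1$ contains those of weight between 2 and $m/2$, except $\mu_+=(01)^{m/2}$ and $\mu_-=(10)^{m/2}$.
- $V_2$ contains those of weight 1.

Each $V_i$ is the vertex set of a cycle $\Gamma_i$ of the De Bruijn graph. For $V_2$ this is rotation. For the others, start with the rotation cycles. Whenever two words $0y$ and $1y$ of the set lie on different cycles, exchange their successors, which merges the cycles. At the end, words of the set differing in one bit share a cycle. Both sets are connected under one-bit changes for $m\ge8$, so only one cycle remains.

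On a cycle, each outcome occurs as often as the same symbol occurs as oldest bit. Thus $\Gamma_0$ and $\Gamma_1$ each have about $P/4$ words of either outcome, and at least $P/5$ when $m$ is large.

The intended route is as follows.

1. Start at $1^{m/2}0^{m/2-1}1$ and traverse $\Gamma_0$ once. At its last word, $1^{m/2+1}0^{m/2-1}$, take outcome 0 and enter $\Gamma_1$.
2. Go around $\Gamma_1$. At the *probe* $\tau=110^{m-2}$, a quiet week continues along $\Gamma_1$. A crowded week starts a detour through all of $\Gamma_2$. Outcome 1 at $010^{m-2}$ ends the detour at the successor of $\tau$ on $\Gamma_1$.
3. At the *exit* $x_{J+1}=00(10)^{m/2-1}$, a crowded week continues along $\Gamma_1$. A quiet week leads to $\mu_+$.
4. Alternate forever between $\mu_+$, which is crowded, and $\mu_-$, which is quiet.

Let $z_1,z_2,z_3$ be the first three crowded words on the route, and $z_4$ the next quiet word. They are among its first $4(m+1)$ words, since a run of equal outcomes has length at most $m$. For large $m$ there is room after them for the following distinct *control words*, none equal to $\tau$. Each is assigned a number $d^\mu$.

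| Word | Cycle | Outcome on the route | $d^\mu$ |
|---|---|---|---|
| $z_5$ | $\Gamma_0$ | crowded | $1$ |
| $\rho_i$, $0\le i\le10J+1$ | $\Gamma_0$ | crowded | $2^i$ |
| $\theta_j^\pm$, $1\le j\le J$ | $\Gamma_0$ | crowded for $+$, quiet for $-$ | $\pm(j-\frac12)B^3$ |
| $\kappa^+=0^{m-1}1$, $\kappa^-=10^{m-1}$ | $\Gamma_2$ | crowded for $+$, quiet for $-$ | $\pm B^3$ |
| $x_1$ | $\Gamma_1$ | quiet | $-N^{-0.05}$ |
| $x_2,\dots,x_J$ | $\Gamma_1$ | quiet | $4B-N^{-0.05}$ |
| $x_{J+1}$ | $\Gamma_1$ | either | $2B$ |

The word $x_j$ will store digit $j$. The words $\kappa^\pm$ count detours, and the $\theta_j^\pm$ provide thresholds for that count. For an integer $0<k<4B^2$, let $I(k)$ be the set of words $\rho_i$ whose values $2^i$ sum to $k$.

Put $T=\{\tau,\mu_+,\mu_-\}$. On all words other than $z_1,\dots,z_4$, the control words and $T$, every strategy will agree. Everyone goes if the route requires a crowded week, and nobody goes otherwise. These words never affect a comparison of costs.

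### The ensemble

Independent draws give agents unwanted combinations of strategies. To control them we use five families, which the first weeks will rank once and for all.

| Family | Probability | Entries at $z_1z_2z_3z_4$ | On $T$ | At a control word $\mu$ |
|---|---|---|---|---|
| $F_1$ | $N^{-0.3}$ | 0000 | 1 | independently 1 with probability $p^\mu$ |
| $F_2$ | $N^{-0.3}$ | 1000 | 0 | as for $F_1$ |
| $F_3$ | the remainder | 1100 | 0 | 0 |
| $F_4$ | $\ell$ | 1111 | 1 | 1 |
| $F_5$ | $q_N$ | 1110 | 0 | 0 |

The numbers $q_N$ and $p^\mu$ are chosen below. Each of the last three rows describes the family's *base* strategy. A vanishing part of that family's probability goes to *variants*, obtained by flipping the base on a set of words. Set

$$R_0=\sqrt N,\qquad R_j=3+R_{j-1}/\beta,\qquad\lambda=8/\delta,\qquad s=S[(\ell+q_N)^{S-1}-q_N^{S-1}].$$

The $R_j$ decrease, and $R_J\le4+\sqrt N\,2^{-J^2}$. In the next table, $1\le j\le J$ and $1\le k\le B$.

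| Variant | Family | Flipped set | Probability |
|---|---|---|---|
| digit $(j,k)$ | $F_3$ | $T\cup\{x_j\}\cup I((4k-2)B)$ | $\beta^2R_{j-1}/(BN)$ |
| digit $(J+1,k)$ | $F_3$ | $T\cup I(k)$ | $\beta^2R_J/(BN)$ |
| reserve $j$, for $j<J$ | $F_3$ | $T\cup\{\theta_j^-,\kappa^+\}$ | $\beta R_j/N$ |
| early gate $j$ | $F_4$ | $\{x_j,\theta_j^+,\kappa^-\}$ | $4B\Lambda/(sN)$ |
| late gate $j$ | $F_4$ | $\{x_{j+1},\theta_j^-,\kappa^+\}$ | $4B\Lambda/(sN)$ |
| gap | $F_5$ | $\{z_5,\tau,\mu_+\}$ | $(\lambda R_J/N)^{1/S}$ |

A variant is *active* if it costs less than its base, and *inactive* if it costs more. An agent's *leading family* is the lowest-numbered family that she holds. Let $N_i$ be the expected number of agents with leading family $F_i$.

Suppose for now that every agent plays within her leading family. Suppose also that the gap is inactive, a set $\mathcal O$ of variants of $F_3$ is active, and its other variants are inactive. The attendance at $\tau$ is then the number $\Psi(\mathcal O)$ of agents who

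- have leading family $F_1$ or $F_4$, or
- hold only gap strategies, or
- have leading family $F_3$ and either lack its base or hold a member of $\mathcal O$.

Let $\mathcal O_0$ be the set of reserves. The mean of $\Psi(\mathcal O_0)/N$ is continuous in $q_N$ and equals $(\ell+q_N)^S-q_N^S+o(1)$. The function $(\ell+q)^S-q^S$ is strictly increasing and equals $\ell$ at some $q\in(0,1-\ell)$. We can therefore choose $q_N\to q$ such that

$$\mathbb E\,\Psi(\mathcal O_0)=L-\beta\sqrt N.\tag{5}$$

In particular $N_1+N_4=L+\tilde O(\sqrt N)$, while $N_1,N_2\sim SN^{0.7}$.

Next consider a control word $\mu$. Call an agent *exceptional* if she holds at least two strategies from $F_1\cup F_2$, at least two gates, a variant of $F_3$, or only gap strategies. Their expected number is $\tilde O(\sqrt N)$.

With all gates inactive, and ignoring the gap, the attendance of the other agents is a binomial variable $A_0^\mu$. Its mean is $p^\mu(N_1+N_2)+N_4+\tilde O(\Lambda)$ and is continuous in $p^\mu$. We choose $p^\mu\in(0,1)$ to make this mean exactly $L+d^\mu\Lambda$.

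Activating a gate removes, at each of its three words, the nonexceptional agents with leading family $F_4$ who hold both that gate and the base. By the choice of $s$, their expected number is $4B\Lambda+\tilde O(N^{0.2})$.

### A typical draw

A *clean holder* of a variant of $F_3$ is an agent whose first strategy is that variant and whose other strategies are the base of $F_3$. She is counted in $\Psi(\mathcal O)$ exactly when the variant is in $\mathcal O$. Let $G$ be the number of agents holding only gap strategies. We require five events.

**(E1)** The following $N^{o(1)}$ counts are within $\sqrt N\log N$ of their means: each $A_0^\mu$, the agents removed by each gate, the exceptional agents, the holders of the gap, and the agents with each ordered $S$-tuple of families.

**(E2)** $0<L-\Psi(\mathcal O_0)<2\beta R_0$.

**(E3)** Each digit $(j,k)$, $j\le J+1$, has fewer than $R_j$ holders.

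**(E4)** For each $j\le J+1$, the digits $(j,1),\dots,(j,B)$ together have at least $\beta^{3/2}R_{j-1}$ clean holders. Each reserve $j$ has at least $R_j$ clean holders and at most $2S\beta R_j$ holders.

**(E5)** $2R_J<G<2\lambda R_J$.

All these counts are binomial. By Hoeffding's inequality, (E1) fails with probability $o(1)$. The numbers of clean holders in (E4) have means at least $c\beta^2R_{j-1}$ and $c\beta R_j$, respectively. With Eq. (5), Chebyshev's inequality bounds the failure probability of (E2) and (E4) by $O(J/\beta)$, and that of (E5) by $\delta/2$.

The number $X$ of holders of digit $(j,k)$ has mean at most $SR_j/\beta^2$. Chernoff's bound gives

$$\mathrm{Prob}\{X\ge R_j\}\le(eS/\beta^2)^{R_j}\le(eS/\beta^2)^3.$$

There are $(J+1)\beta^5$ digits, so (E3) fails with probability $O(J/\beta)$.

For large $m_0$ and $N$, all five events hold with probability at least $1-\delta$. We also take $m_0$ large enough that $\sqrt\beta>2S$ and $\beta^{3/2}>2\lambda$. The rest of the argument is deterministic.

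### The transient

At $z_1,z_2,z_3$, all but $o(N)$ agents are tied and play their first strategy. At $z_4$, attendance comes from agents who hold only strategies of $F_4\cup F_5$, the first being in $F_4$. Up to $o(N)$, therefore,

$$w^{z_1}=w^{z_2}=(1-\ell)N,\qquad w^{z_3}=qN,\qquad w^{z_4}=-q'N,$$

where

$$q'=\ell-\ell(\ell+q)^{S-1}=\frac{\ell(q-q^S)}{\ell+q}\in(0,q).$$

These outcomes follow the route. The resulting costs of the five families, divided by $N$, tend to

$$0<1-\ell<2(1-\ell)<2(1-\ell)+q-q'<2(1-\ell)+q.$$

The estimates below show that later contributions to cost differences are $o(N)$, apart from a nonnegative charge on the gap. Hence agents keep playing within their leading families.

By (E1), at every control word,

$$\frac{A-L}{\Lambda}=d^\mu-4B\,g^\mu+\tilde O(N^{-0.1}),\tag{6}$$

where $g^\mu$ counts the active gates whose flipped set contains $\mu$. A tied gate contributes a number in $[0,1]$. At $z_5$ alone, holders of the gap may increase $A$ by a further $o(N)$.

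The history thus completes $\Gamma_0$ with

$$w^{\rho_i}=2^i\Lambda+\tilde O(\sqrt N),\qquad w^{\theta_j^\pm}/\Lambda=\pm(j-\tfrac12)B^3+O(B),\qquad\Lambda/2\le w^{z_5}=o(N).$$

These coordinates never change again.

Let $n$ be the number of completed detours, and $k_j$ the number of visits to $x_j$ made while $n=j-1$. Consider the first $JB+2$ rounds of $\Gamma_1$, stopping at the exit if it is taken. We claim that the route is followed, that $n\le J$, and that at each word of $\Gamma_1$

$$\begin{aligned}
w^{\kappa^\pm}/\Lambda&=\pm nB^3+O(J^2B),&\qquad w^{x_j}/\Lambda&=-4Bk_j+o(1)\quad(j\le J),\\
w^{x_{J+1}}/\Lambda&=O(JB^2),&\qquad w^\tau&=\tilde O(\sqrt N).
\end{aligned}\tag{7}$$

We argue by induction on time. For large $m_0$, all terms of order $JB^2$ are below $B^3/4$. Equation (7) then determines every variant, with no ties.

- Early gate $j$ and reserve $j$ are active exactly when $n<j$.
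- Late gate $j$ is active exactly when $n\ge j$.
- Digit $(j,k)$, $j\le J$, is active exactly when $k\le k_j$.
- The digits $(J+1,k)$ and the gap are inactive.

Insert this in Eq. (6). At $x_j$ with $j\le J$,

$$(A-L)/\Lambda=-4B\,\mathbf 1\{n=j-1\}-N^{-0.05}+\tilde O(N^{-0.1})<0.$$

At $\kappa^\pm$ this ratio is $\pm B^3+O(JB)$, whatever the gates do. At the exit it is $2B+o(1)$ if $n<J$, and $-2B+o(1)$ if $n=J$. So after detour $J$ the exit is taken before the next probe. At the probe, $|A-L|=\tilde O(\sqrt N)$ by (E1) and (E2). Summing these increments over $N^{o(1)}$ weeks gives Eq. (7) and completes the induction.

Call the period with $n=j-1$ *stage $j$*. We show that it begins with

$$0<L-\Psi<2S\beta R_{j-1}.\tag{8}$$

For $j=1$ this follows from (E2). During stage $j$, each visit to $x_j$ activates one more digit $(j,k)$, and the probe is visited between consecutive activations. By (E4), all $B$ of these digits together add more than the deficit in Eq. (8). The probe therefore becomes crowded at some $k_j\le B$. By (E3), at that moment

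$$0<\Psi-L<R_j.\tag{9}$$

If $j<J$, the ensuing detour deactivates reserve $j$. This lowers $\Psi$ by an amount between $R_j$ and $2S\beta R_j$, giving Eq. (8) for the next stage.

All $J$ stages thus finish, and the exit is taken, within $JB+2$ rounds. The history reaches $\mu_+$ after $O(PJB)\le e^{C\sqrt{\log N}}$ weeks, with Eq. (9) holding for $j=J$.

### The stationary state

The two final deviations need not cancel, and their sum could eventually undo the stored digits. The digits $(J+1,k)$ prevent this.

Put $y=w^\tau+w^{\mu_+}+w^{\mu_-}$, with initial value $y_0=o(\Lambda)$. For every strategy except the gap, the words of $T$ contribute either $0$ or $y$ to the cost. The gap stays inactive as long as $w^{\mu_+}\ge0$.

For $-(B+1)\Lambda\le y\le\Lambda$, the family order is unchanged. So is the status of the reserves and of the digits with $j\le J$, whose margins are at least $(2B-o(1))\Lambda$. In this range

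$$A-L=\phi(y)\ \text{ at }\mu_+,\qquad A-L=\phi(y)-G\ \text{ at }\mu_-,$$

where $\phi$ is a nonincreasing step function. By Eq. (9) and (E3)–(E5), it has three properties.

- For $y\ge-\Lambda/2$ it is a constant in $(0,G/2)$.
- Its jumps are smaller than $G/2$ and occur only at points $-(k+o(1))\Lambda$, one for each $1\le k\le B$.
- For $y\le-(B+\frac12)\Lambda$ it exceeds $G$.

Let $y_*=\sup\{y:\phi(y)>G/2\}$. Then $0<\phi<G$ throughout $[y_*-\Lambda/4,\Lambda]$. While $y$ remains there, $\mu_+$ is crowded, $\mu_-$ is quiet, and $w^{\mu_+}$ increases.

Over two weeks starting at $\mu_+$, the change in $y$ is

$$\phi(y)+\phi(y+\phi(y))-G.$$

It is smaller than $G$ in absolute value, nonpositive if $y>y_*$, and positive if $y\le y_*-G$. Since $G=\tilde O(\sqrt N)=o(\Lambda)$, induction gives $y\in[y_*-2G,y_0]$ at every visit to $\mu_+$. At $\mu_-$ it is at most $G$ larger. Thus $y$ never leaves the interval on which these statements hold.

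Consequently $|A(t)-L|<G<2\lambda R_J$ forever, which is Eq. (4). At $\mu_\pm$, the strategies that prescribe going are those of $F_4$, up to a set of probability $o(1)$. Hence $\mathrm{Prob}\{a^{\mu_\pm}=1\}=\ell+o(1)$. This proves Theorem 2(b). ∎

## Conclusions

The observation of Ref. [2], that the right ensemble makes intelligence unnecessary for reaching the comfort level, extends to the fluctuations. With true information, agents who never learn can bring $\sigma^2$ down to order one.

When the ensemble is free, the advantage of induction is a shorter memory. Zero-intelligence agents can record the sampling error of their own population only in a cycle of histories, which offers of order $2^m/m$ settings. Inductive agents can record it in the ranking of their strategies, which offers $2^{\Theta(4^m)}$ settings. The two constructions show that the dynamics can exploit both counts.

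For $S\ge2$ the constants in the exponents of Theorem 2 do not match, although they locate the shortest memory within eight weeks for large $N$. We have not shown that the same memory suffices from every initial history, or with a payoff depending only on the sign of $A-L$. The lower bound covers both cases.
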